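# Mortensen observer for mechanical systems with simultaneous impacts – The impact law selected by stochastic filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum energy estimation for a frictionless mechanical system confined to a convex polyhedron, with a Newton restitution coefficient in $[0,1]$ on each wall. One force may produce several motions, and near an edge the motion may depend discontinuously on the data. We take a bounded continuous force perturbed by a small isotropic white noise, and an initial state off the walls. The noisy system has solutions in which every impact involves a single wall. We prove that all such solutions satisfy a large deviation principle, in any dimension and with no condition on the angles or the coefficients. The rate function is Mortensen's energy for a set-valued impact law $\mathcal R$ that depends only on the geometry and the coefficients. For position measurements, the zero-noise limit of the filter, in the large deviation sense and at states off the walls, is the cost-to-come of $\mathcal R$. The cost-to-come of another dissipative extension of Newton's law equals this limit for all data if and only if that law is a selection of $\mathcal R$. For Moreau's law, the equivalence holds for chains of perfectly inelastic beads, and it is lost for chains of three or more beads with a common coefficient in $(0,1)$.

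## 1 Introduction

We want to estimate, from noisy measurements, the state of a mechanical system that undergoes impacts. Mortensen [15] proposed to rank states by their *cost-to-come*, the least energy of the disturbances needed to reach the state and explain the measurements. For smooth dynamics, Hijab [10], James and Baras [13] and Fleming [8] showed that this cost is the zero-noise limit of the stochastic filter. Chaintron, Mateos González, Mertz and Moireau [5] asked whether this equivalence survives for variational inequalities, with elasto-plasticity, dry friction and impacts as motivation. From a study of the Skorokhod problem they suggested that irreversibility destroys it. Chaintron, Mertz, Moireau and Zidani [6] then recovered it, as a Laplace principle, for first order reflection in a smooth bounded convex domain. In that setting the trajectory is a continuous function of the disturbance.

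Impacts have no such property. With a single wall, a smooth force can produce several motions [3, 18, 1]. With several walls, the outcome of a simultaneous impact depends on the order in which the contacts are resolved [11], and the known criterion for continuous dependence restricts the angles [17]. Many laws for simultaneous impacts are therefore in use. They include Moreau's variational inequality [14], sequential models [19] and set-valued models [9]. White noise forcing with one wall was studied by Bertoin [2] and Jacob [12]. We know of no small-noise large deviation principle for inelastic impacts, even with one wall.

Here we answer the question of [5] for frictionless impacts in an arbitrary convex polyhedron. The noisy model needs only Newton's law for one wall. Its zero-noise limit produces a law $\mathcal R$ for simultaneous impacts, and the equivalence with Mortensen's approach holds exactly for the selections of $\mathcal R$. It can hold for a maximally dissipative law and fail for an elastic one.

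The difficulty is the large deviation lower bound. Noise can arrange infinitely many collisions on infinitely many scales, and one must show that a control of finite energy achieves the same outcome at no extra cost. We prove that every motion obeying $\mathcal R$ can be enforced by an arbitrarily small $L^2$ change of the force. We do not treat curved walls, friction, degenerate noise or the associated Hamilton–Jacobi equation.

Section 2 states the results. Section 3 proves the control theorem, and Section 4 deduces the zero-noise limit. Section 5 compares impact laws. The Appendix constructs the solutions.

## 2 Main results

Let $K=\{x\in\mathbb R^d: g_i(x)\ge0,\ i\in I\}$ have non-empty interior. Here $I$ is finite and the $g_i$ are affine, with pairwise distinct unit gradients $n_i$. The mass matrix is constant and normalised to the identity. Wall $i$ carries a coefficient $e_i\in[0,1]$ and the Newton map
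$$N_iu=u+(1+e_i)\max(-n_i\cdot u,0)\,n_i .$$
The *active set* at $x$ is $J(x)=\{i:g_i(x)=0\}$. For $J\subset I$ we write
$$C_J=\{u:n_i\cdot u\ge0,\ i\in J\},\qquad L_J=C_J\cap(-C_J),\qquad \Gamma_J=\Big\{\sum_{i\in J}\lambda_in_i:\lambda_i\ge0\Big\}.$$
A state $(x,u)$ is *outgoing* if $u\in C_{J(x)}$ and *tangent* if $u\in L_{J(x)}$. We set $\mathcal O=\operatorname{int}K\times\mathbb R^d$.

For example, consider a chain of beads $x_1\le\dots\le x_d$ with masses $m_j$. It fits this framework in the coordinates $\sqrt{m_j}\,x_j$. Consecutive normals have negative scalar product, and the other pairs are orthogonal.

**Definition.** A *motion driven by* $w\in C([a,b];\mathbb R^d)$ is a Lipschitz path $q:[a,b]\to K$ whose velocity $v$ satisfies
$$dv=dw+\sum_{i\in I}n_i\,d\Lambda_i\quad\text{on }(a,b),$$
where $d\Lambda_i$ is a finite non-negative measure carried by $\{g_i(q)=0\}$. A time where the one-sided limits $v^\pm$ differ is an *impact*. At an impact we require $|v^+|\le|v^-|$, and $v^+=N_iv^-$ if $J(q)=\{i\}$. The motion is *simple* if only one wall is active at each impact. Its initial and final states are $(q(a),v^+(a))$ and $(q(b),v^-(b))$. If $w=\int F$, we call $F$ the *force*.

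A simple motion may have infinitely many impacts and may slide along any face. We always have $\pm v^\pm\in C_{J(q)}$. Hence the state is tangent at every *continuity time*, that is, every time in $(a,b)$ which is not an impact. Conversely, there is no impact when $v^-\in L_{J(q)}$.

### 2.1 Impact laws and the cost-to-come

An *impact law* $\mathcal L$ assigns to each active set $J$ and each $u\in-C_J$ a non-empty set
$$\mathcal L_J(u)\subset\{u'\in C_J\cap(u+\Gamma_J):|u'|\le|u|\},\qquad\text{with }\mathcal L_{\{i\}}(u)=\{N_iu\}.$$
An *$\mathcal L$-motion* is a motion with $v^+\in\mathcal L_{J(q)}(v^-)$ at every impact. When all $e_i$ equal $e$, Moreau's law is $\mathcal M_J(u)=\{-eu+(1+e)\Pi_{C_J}u\}$, where $\Pi$ is the orthogonal projection.

Throughout, $f:K\times\mathbb R^d\to\mathbb R^d$ is bounded and continuous, $h$ is a bounded $C^1$ function of the position, $\dot y\in L^2_{\rm loc}$ is the measurement, and $\psi:\mathcal O\to[0,\infty]$ has compact sublevel sets. For a path $q$ on $[0,T]$, set
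$$\mathcal E_{\mathcal L}(q)=\inf\Big\{\psi(z_0)+\frac12\int_0^T|\omega|^2\Big\},\qquad \Phi(q)=\frac12\int_0^T|\dot y-h(q)|^2 .$$
The infimum is over those $\omega\in L^2$ for which $q$ is an $\mathcal L$-motion with force $f(q,v)+\omega$ and initial state $z_0\in\mathcal O$. The cost-to-come at $z\in\mathcal O$ is
$$\mathcal V_{\mathcal L}(z,T)=\inf\{\mathcal E_{\mathcal L}(q)+\Phi(q): q\text{ has final state }z\}.$$
A Mortensen estimator minimises it in $z$.

For $u\in-C_J$ and $u'\in C_J$, let $\beta_{u,u'}(t)$ equal $tu$ for $t\le0$ and $tu'$ for $t\ge0$.

**Definition.** We write $u'\in\mathcal R_J(u)$ if $\beta_{u,u'}$ is the uniform limit on $[-1,1]$ of simple motions in the cone $C_J$, whose initial states tend to $(-u,u)$ and whose drivers tend uniformly to $0$.

The graph of $\mathcal R_J$ is closed, by a diagonal argument. Proposition 10 shows that $\mathcal R$ is an impact law and computes it in several cases.

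### 2.2 The zero-noise limit of stochastic filtering

Let $Z_0^\varepsilon$ be $\mathcal O$-valued initial states satisfying the large deviation principle (LDP) in $\mathcal O$ with rate function $\psi$. All LDPs have speed $1/\varepsilon$. A *solution* is an adapted process $Q^\varepsilon$, with velocity $V^\varepsilon$, on a filtered space carrying a standard Brownian motion $B$. It must be, almost surely, a simple motion with initial state $Z_0^\varepsilon$ driven by
$$\int_0^\cdot f(Q^\varepsilon_t,V^\varepsilon_t)\,dt+\sqrt\varepsilon\,B .$$
No law for simultaneous impacts enters this definition. Uniqueness of solutions is neither claimed nor needed.

**Theorem 1.** *Solutions exist for every $\varepsilon>0$. Every family of solutions satisfies the LDP in $C([0,T];K)$ with the good rate function $\mathcal E_{\mathcal R}$.*

Let the observation be $dY=h(Q^\varepsilon)dt+\sqrt\varepsilon\,dB'$, with $B'$ an independent Brownian motion. Since $t\mapsto h(Q^\varepsilon_t)$ is Lipschitz, the Kallianpur–Striebel weight is defined pathwise. As in [5, 13], we freeze $Y=y$. The weight is then $e^{-\Phi(Q^\varepsilon)/\varepsilon}$, up to a factor that does not depend on $Q^\varepsilon$. The unnormalised filter is thus
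$$\rho^\varepsilon_T(D)=\mathbb E\big[\mathbf 1_D(Q^\varepsilon_T,V^\varepsilon_T)\,e^{-\Phi(Q^\varepsilon)/\varepsilon}\big].$$

**Theorem 2.** *The conditional laws of the path $Q^\varepsilon$ satisfy the LDP with rate function $\mathcal E_{\mathcal R}+\Phi-\min(\mathcal E_{\mathcal R}+\Phi)$. In particular, they concentrate on the $\mathcal R$-motions of minimum energy. For every $z\in\mathcal O$,*
$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ -\varepsilon\log\rho^\varepsilon_T\{z':|z'-z|<\delta\}=\mathcal V_{\mathcal R}(z,T),$$
*and the same holds with $\liminf$.*

### 2.3 Equivalence and lost equivalence

We say that *equivalence holds for $\mathcal L$* if $\mathcal V_{\mathcal L}=\mathcal V_{\mathcal R}$ on $\mathcal O$ for all $f,h,\psi,y,T$.

**Theorem 3.** *Every impact law satisfies $\mathcal V_{\mathcal L}\le\mathcal V_{\mathcal R}$ on $\mathcal O$. Equivalence holds if and only if $\mathcal L_J(u)\subset\mathcal R_J(u)$ for all $J$ and $u$. Otherwise the gap can be made arbitrarily large with $f=0$.*

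**Corollary 4.** *Let all $e_i$ equal $e$, and consider Moreau's law.*

1. *If $e=0$ and $n_i\cdot n_j\le0$ for all distinct walls that meet in $K$, equivalence holds.*
2. *If $0<e<1$ and some active set is a pair $\{i,j\}$ with $n_i\cdot n_j\neq0$, equivalence is lost.*
3. *For three equal beads with $e=1$, there are data for which the Mortensen estimator is unique and the filter concentrates away from it.*

## 3 The deterministic problem

Let $q:[a,b]\to K$ be a path with an outgoing initial state $z$, and let $F\in L^2$. We call $q$ *steerable with force $F$* if, for every $\delta>0$, there is $F'$ with $\|F'-F\|_{L^2}<\delta$ such that **every** motion $p$ with initial state $z$ and force $F'$ satisfies $\|p-q\|_\infty<\delta$. Such motions exist by Proposition 11, so Lemma 6(c) shows that $q$ is then a motion with force $F$.

**Theorem 5.** *For a motion with force $F\in L^2$ and tangent initial state $z$, the following are equivalent.*

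1. *It is an $\mathcal R$-motion.*
2. *It is steerable.*
3. *It is a uniform limit of simple motions with initial state $z$, whose drivers tend uniformly to $\int F$.*

### 3.1 Bounds and compactness

Write $r=\sum n_i\Lambda_i$, $\Lambda=\sum\Lambda_i$ and $\bar v=(v^++v^-)/2$. Then
$$\bar v\cdot dr\le0. \tag{1}$$
Indeed, the atoms of this measure are $(|v^+|^2-|v^-|^2)/2$, and its diffuse part vanishes because the state is tangent at continuity times.

If $J$ is contained in an active set, there is a vector $c$ with $n_i\cdot c\ge1$ for all $i\in J$. While only walls of $J$ are touched,
$$|dr|\le d\Lambda\le c\cdot dr. \tag{2}$$

Part (a) below is a perturbed form of the Fejér monotonicity of relaxed projections [16].

**Lemma 6.**

(a) *Let $J$ be contained in an active set and let $u\in C_J$. If only walls of $J$ are touched during $(s,t)$, then*
$$|v^-(t)-u|\le|v^+(s)-u|+\gamma\sup_{[s,t]}|w-w(s)|,$$
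*where $\gamma$ depends only on $K$. An impact with active set in $J$ does not increase $|v-u|$.*

(b) *For bounded initial states and equicontinuous drivers, $\sup|v|$ and the mass of $d\Lambda$ are uniformly bounded.*

(c) *Let $q_k$ be motions whose drivers tend uniformly to $w$ and whose initial states tend to an outgoing state $z$. A subsequence converges uniformly to a motion $q$ driven by $w$, with initial state $z$. The velocities converge at its continuity times. The final states converge if that of $q$ is tangent.*

(d) *If the $q_k$ are simple, then $q$ is an $\mathcal R$-motion.*

*Proof.* (a) Let $\delta=\sup|w-w(s)|$, $\xi=v-u-(w-w(s))$ and $M=\sup_{(s,t)}|\xi|$. Since $u\cdot dr\ge0$, (1) gives $d|\xi|^2\le2\delta\,d\Lambda$. By (2), the mass of $d\Lambda$ is at most $2|c|M$. Thus $M^2\le|\xi^+(s)|^2+4|c|\delta M$, so $M\le|\xi^+(s)|+4|c|\delta$. The statement on impacts is the same computation with $\delta=0$.

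(b) Fix $x_*$ with $g_i(x_*)\ge\varrho>0$ for all $i$. Take $u=0$ above, on an interval with $t-s\le1$ and $\delta\le\min(1,\varrho/12)$. Put $D=|x_*-q(s)|$. Integration by parts gives
$$\varrho\,\Lambda((s,t))\le\int(x_*-q)\cdot d\xi\le M(3M+2D+3).$$
Hence $M^2\le|v^+(s)|^2+M(3M+2D+3)/6$. This bounds $M$, and then the mass. Iterate over a bounded number of intervals, cut at continuity times.

(c) By (b) and Helly's theorem, a subsequence converges uniformly, the measures converge vaguely, and the velocities converge off a countable set. The equation and the support condition pass to the limit.

Near a time $t$, and for large $k$, only walls of $J=J(q(t))$ are touched. Apply (a) on short intervals around $t$. The choice $u=0$ gives $|v^+|\le|v^-|$. The choice $u=v(t)$ gives convergence at a continuity time. The initial and final states are treated in the same way.

Suppose finally that $t$ is an impact with $J=\{i\}$, so that $n_i\cdot v^-(t)<0$. Then $q_k$ must touch the wall near $t$. Its velocity is close to $v^-(t)$ just before the first contact, and close to $N_iv^-(t)\in C_J$ just after. By (a) it stays close to that value. Hence $v^+(t)=N_iv^-(t)$.

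(d) At an impact $t$, consider $\tau\mapsto(q_k(t+s\tau)-q(t))/s$. Let $s\to0$ with $t-s$ a continuity time, and take $k=k(s)$ large. These are the simple motions required by the definition of $\mathcal R$. ∎

### 3.2 Rules for steerable motions

**Lemma 7.**

(a) *The bound $\|p-q\|_\infty<\delta$ in the definition persists for all motions whose initial state and driver are close enough to $z$ and $\int F'$.*

(b) *A uniform limit of steerable motions with a common initial state, whose forces converge in $L^2$, is steerable.*

(c) *Steerability on $[a,b]$ implies steerability on each $[a,t]$. It follows from steerability on $[a,t]$ for $t$ arbitrarily close to $b$.*

(d) *A motion that is steerable on both sides of a continuity time is steerable.*

(e) *Deleting walls that a motion does not touch has no effect on its steerability.*

(f) *In a cone $C_J$, steerability is preserved by $q\mapsto\lambda q$ and $q\mapsto sq(\cdot/s)$ for $\lambda,s>0$, and by adding an $H^2$ path with values in $L_J$. A motion is steerable if and only if its projection on $L_J^\perp$ is.*

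(g) *In a cone $C_J$, an $H^2$ path with $\dot q(t)\in C_J$ for all $t$ is steerable with force $\ddot q$. The path $q\equiv0$ is steerable with any $L^2$ force taking values in $-\Gamma_J$.*

*Proof.* Part (a) follows from Lemma 6(c), and (b) from the triangle inequality.

Every motion can be extended in time: apply Newton's map or the projection to its final velocity, then use Proposition 11. This gives the first half of (c). The second half follows from Lemma 6(b).

For (d), first steer the second part. By (a), this tolerates a small error in its initial state. Then steer the first part accurately enough. The state at the junction is tangent, so Lemma 6(c) and (a) make the error small.

For (e), take $\delta$ smaller than the distance from $q$ to the deleted walls. Stop a motion in either polyhedron when its distance to $q$ first equals $\delta$. It is then a motion in the other polyhedron, and can be extended there. So the bound in one polyhedron implies the bound in the other.

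The maps in (f) are bijections of the set of motions, and the $L_J$ component of a motion is determined by its force and initial state.

For (g) we use an energy argument as in [1]. Let $p$ have the same data as $q$. In the first case, $d|\dot p-\dot q|^2\le0$ by (1), so $p=q$. In the second case, suppose the force is a constant $-\nu$ with $\nu\in\Gamma_J$. Then $|\dot p|^2/2+\nu\cdot p$ is non-increasing and $\nu\cdot p\ge0$, so $p\equiv0$. General forces follow by averaging over short intervals, (d) and (b). ∎

An impact $(u,u')$ with active set $J$ is called *steerable* if $\beta_{u,u'}$ is steerable in $C_J$ on $[-1,1]$ with zero force. By (f), this property is invariant under
$$(u,u')\mapsto(\lambda u+\ell,\ \lambda u'+\ell),\qquad\lambda>0,\ \ell\in L_J. \tag{3}$$

### 3.3 From steerable impacts to steerable motions

**Proposition 8.** *A motion with $L^2$ force and tangent initial state, all of whose impacts are steerable, is steerable.*

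*Proof.* We use induction on $|I|$, the case $I=\emptyset$ being trivial.

Suppose that the motion never touches all walls at once. Cut it at finitely many continuity times into pieces that each miss some wall. The induction hypothesis and Lemma 7(e), (d) then apply.

Otherwise $K$ is a translate of the cone $C=C_I$. By Lemma 7(f) we may assume $L_I=\{0\}$. We have just proved the claim for motions that avoid the apex $0$.

*Step 1: isolating an impact at the apex.* Let $q(t_0)=0$ be an impact $(u,u')$, so that $u\ne0$. On some interval $[t_0-\tau,t_0)$, only walls with $n_i\cdot u=0$ are touched. Let $\theta\ge0$ be smooth, zero before $t_0-\tau$ and equal to $1$ near $t_0$. For $\sigma>0$, set
$$q^-_\sigma=q-\sigma\theta u\quad\text{on }[a,t_0]. \tag{4}$$
Since $-u\in C$, this path has the same active sets as $q$ before $t_0$. It is a motion with force $F-\sigma\ddot\theta u$, and its impacts are steerable by (3). Its final state is $(-\sigma u,u)$.

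Symmetrically, adding a cut-off multiple of $\sigma u'$ after $t_0$ gives a motion $q_\sigma^+$ with initial state $(\sigma u',u')$. If $u'=0$, this half is unchanged.

Insert between the two halves the restriction of $\beta_{u,u'}$ to $[-\sigma,\sigma]$, which is steerable. The velocity is continuous at both junctions. As $\sigma\to0$, the resulting motion, restricted to $[a,b]$, tends to $q$, and its force tends to $F$ in $L^2$. By Lemma 7(b)–(d), it suffices to prove that $q_\sigma^-$ and $q_\sigma^+$ are steerable.

*Step 2: no rest times.* Call $t\in[a,b)$ a *rest time* if $q(t)=v^+(t)=0$. Every accumulation point in $[a,b)$ of zeros of $q$ is a rest time, because $v^-=0$ implies $v^+=0$. In particular, the set $Z$ of rest times is closed in $[a,b)$.

Suppose $Z=\emptyset$. Then $q(a)\ne0$, and the zeros of $q$ in $(a,b)$ are isolated impacts. On $[a,t]$, with $t<b$ and $q(t)\ne0$, Step 1 removes them one at a time. Lemma 7(c) concludes.

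*Step 3: the general case.* The set $[a,b)\setminus Z$ consists of a possible initial interval $[a,b_0)$ and of intervals $(a_j,b_j)$ with $a_j\in Z$. By (1),
$$|v(t)|\le\int_{a_j}^t|F|\quad\text{on }(a_j,b_j). \tag{5}$$
Almost everywhere on $Z$ the derivative of $v$ vanishes, so that $F\in-\Gamma_I$ there.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For $j\le m$, choose a continuity time $t_j=a_j+\tau_j$ with $\tau_j$ small. Define $\theta=\phi((t-t_j)/\tau_j)$ on $(a_j,b_j)$ for $j\le m$, $\theta=1$ on $[a,b_0)$, and $\theta=0$ elsewhere in $[a,b)$. Consider $\tilde q=\theta q$ with the force
$$\tilde F=\theta F+2\dot\theta v+\ddot\theta q\ \text{ off }Z,\qquad\tilde F=F\ \text{ on }Z.$$
Where $\theta>0$, the active sets are unchanged. The impacts are changed as in (3), because $q\in L_{J(q)}$. By (5) and the Cauchy–Schwarz inequality,
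$$\int_{a_j}^{b_j}|2\dot\theta v+\ddot\theta q|^2\le \mathrm{const}\int_{a_j}^{a_j+2\tau_j}|F|^2 .$$
Hence $\tilde q\to q$ and $\tilde F\to F$ in $L^2$ when $m\to\infty$ and $\sum_{j\le m}\tau_j\to0$. It suffices to steer $\tilde q$.

We next smooth the take-off at $t_j$. The state of $q$ there is tangent and $q(t_j)\ne0$. So the line $\ell(t)=q(t_j)+(t-t_j)v(t_j)$ lies in $C$ for $|t-t_j|\le\sigma$, for some $\sigma\in(0,\tau_j)$. Let $\chi\ge0$ be a $C^{1,1}$ function supported in $[t_j-\sigma,t_j+\tau_j]$ and equal to $(t-t_j+\sigma)^2$ on $[t_j-\sigma,t_j]$. Replace $\tilde q$ by
$$\lambda\chi\ell\ \text{ on }[t_j-\sigma,t_j],\qquad(\theta+\lambda\chi)q\ \text{ on }[t_j,b_j).$$
The force is the second derivative on the first interval, and is given by the formula for $\tilde F$, with $\theta+\lambda\chi$ in place of $\theta$, on the second. As $\lambda\downarrow0$ we recover $\tilde q$ and $\tilde F$.

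On the first interval the velocity is $2\lambda s\,\ell(t+s/2)\in C$, where $s=t-t_j+\sigma$. So this piece is steerable by Lemma 7(g).

The new motion has finitely many pieces: rest at the apex with force in $-\Gamma_I$, these take-offs, and pieces covered by Step 2. The velocity is continuous at the junctions, except for possible impacts $(u,0)$ of $q$ at the times $b_j$. Step 1 isolates these impacts without changing the types of the pieces. Lemma 7(g), (d) and (b) finish the proof. ∎

### 3.4 Every impact in $\mathcal R$ is steerable

**Proposition 9.** *If $u^+\in\mathcal R_J(u)$, then $(u,u^+)$ is steerable.*

*Proof.* We use induction on $|J|$. By projection we may assume $L_J=\{0\}$, and we write $C=C_J$. If $u=0$, or if $|J|=1$, the force-free motion from $(-u,u)$ is unique and there is nothing to prove. So let $|J|\ge2$. By induction, impacts in $\mathcal R$ away from the apex are steerable. Fix $c$ as in (2).

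We shall blow up an impact at its outermost scale. Inside, we may find a new impact at the apex, and this can repeat infinitely often. The following relation keeps track of the repetitions.

For $u,u'\in-C\setminus\{0\}$, write $u\rightsquigarrow u'$ if there are steerable motions $p_k$ on $[-1,b_k]$, with forces $F_k$, going from the state $(-u,u)$ to a state $(-s_ku',u')$ with $s_k>0$, such that
$$|b_k|+s_k+\|F_k\|_{L^2}+\sup_t|p_k(t)-tu|\longrightarrow0. \tag{6}$$
By (1) and (2), this implies
$$|u'|\le|u|,\qquad|u'-u|\le c\cdot(u'-u). \tag{7}$$

*Step 1: composition.* The rescaling $p\mapsto sp(\cdot/s)$ multiplies the $L^2$ norm of the force by $s^{-1/2}$. Suppose $u\rightsquigarrow u'\rightsquigarrow u''$. Follow $p_k$ by a motion of the second sequence, rescaled by $s_k$ and taken so far along that its rescaled force is small. Lemma 7(d) gives $u\rightsquigarrow u''$.

Similarly, $p_k$ may be followed by $\beta_{u',u^+}$ started at time $-s_k$. By Lemma 7(b) we obtain:
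$$u\rightsquigarrow u'\ \text{ and }\ (u',u^+)\text{ steerable}\quad\Longrightarrow\quad(u,u^+)\text{ steerable}. \tag{8}$$

*Step 2: gluing.* Let $p$ be a motion on $(-\infty,b]$, $b>0$, with steerable impacts and force $F\in L^2$. Suppose that $p(t)=x+tu$ and $F=0$ for $t\le0$. Take a smooth $\theta$ with values in $[0,1]$, equal to $1$ near $-1$ and to $0$ on $[-1/2,\infty)$. Set
$$p^s(t)=sp(t/s)-s\theta(t)x,\qquad-1\le t\le sb. \tag{9}$$
For $t\le0$ this equals $tu+s(1-\theta)x\in C$. So $p^s$ is a motion from $(-u,u)$ with the same impacts as $p$. It is steerable by Proposition 8, with a force of norm at most $O(s)+s^{-1/2}\|F\|_{L^2}$.

*Step 3: blow-up.* We claim the following. *If $u\neq0$ and $u^+\in\mathcal R_J(u)$, then either $(u,u^+)$ is steerable, or there is $u'$ with*
$$u\rightsquigarrow u',\qquad c\cdot u'>c\cdot u,\qquad u^+\in\mathcal R_J(u').$$

Let $q_k\to\beta_{u,u^+}$ be simple motions as in the definition of $\mathcal R$. Let $J_0=\{i:n_i\cdot u=0\}\ne J$ and $\kappa=\min_{i\notin J_0}|n_i\cdot u|$. Let $t_k$ be the first contact of $q_k$ with a wall outside $J_0$.

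By Lemma 6(a), $v_k\to u$ uniformly before $t_k$. Hence $t_k$ exists, tends to $0$, and is an impact with a jump of size at least $\kappa-o(1)$. Because $q_k$ is simple, $s_k=|q_k(t_k)|$ is positive, and it tends to $0$.

By Lemma 6(c), (d), a subsequence of $q_k(t_k+s_k\,\cdot)/s_k$ converges locally uniformly to a force-free $\mathcal R$-motion $p$ on $\mathbb R$. It satisfies $p(t)=x+tu$ for $t\le0$, with $|x|=1$. By (2), $c\cdot\dot p\ge c\cdot u+\kappa$ for $t>0$.

Since $|\dot p|\le|u|$, (2) also shows that $\dot p$ has bounded variation. Its limit $\dot p(\infty)$ lies in $C$. Let $t$ be a continuity time of $p$. Apply Lemma 6(a) to $q_k$ between the times $t_k+s_kt$ and $1/2$, to get
$$|u^+-\dot p(\infty)|\le|\dot p(t)-\dot p(\infty)|.$$
Letting $t\to\infty$ gives $\dot p(\infty)=u^+$.

Suppose that $p$ has no impact at the apex. Then its impacts are steerable by induction. The motions (9), with $b=1/s$, converge to $\beta_{u,u^+}$ with forces $O(s)$. So $(u,u^+)$ is steerable.

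Otherwise, let $t_*>0$ be the first visit of $p$ to the apex. It is an impact, since $p$ would otherwise stay at rest afterwards. Put $u'=\dot p^-(t_*)\ne0$. By Lemma 6(a), $\dot p$ is constant after $t_*$, so it equals $u^+$ there. Thus $u^+\in\mathcal R_J(u')$ and $c\cdot u'>c\cdot u$.

Modify $p$ before $t_*$ as in (4), with $\sigma=s$ and a cut-off supported in positive times. The modified motion avoids the apex and has force $O(s)$. Now apply (9). We get a steerable motion with force $O(s^{1/2})$ in $L^2$, which ends at time $st_*$ in the state $(-s^2u',u')$. Hence $u\rightsquigarrow u'$, and the claim is proved.

*Step 4: infinite chains.* Let $u_0\rightsquigarrow u_1\rightsquigarrow\cdots$. By (7), $u_k$ converges to some $u_\infty\in-C$. Put $J_0=\{i:n_i\cdot u_\infty=0\}$. We claim that, for large $m$, the impact $(u_m,u_\infty)$ is steerable in $C_{J_0}$.

By transitivity and a diagonal choice, there are steerable motions $p_k$ from $(-u_m,u_m)$ to $(-s_ku_k,u_k)$ that satisfy (6) with $u=u_m$. By (2), their total impulse is at most $c\cdot(u_\infty-u_m)+o(1)$. For large $m$ and $k$, their velocities are therefore so close to $u_\infty$ that $n_i\cdot\dot p_k<0$ for all $i\notin J_0$. Each such $g_i(p_k)$ decreases to a positive value. So these walls are never touched, and $p_k$ is steerable in $C_{J_0}$ by Lemma 7(e).

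Steer it with errors at most $1/k$ in the force, the path and the final state. This is possible by Lemma 6(c), since the final state is tangent. Apply zero force after $b_k$. Since $u_\infty\in C_{J_0}$, Lemma 6(a) keeps the velocity within $|u_k-u_\infty|+1/k$ of $u_\infty$. All the resulting motions thus converge to $\beta_{u_m,u_\infty}$, which proves the claim.

If $u_\infty=0$, this says that $(u_m,0)$ is steerable in $C$. If $u_\infty\ne0$, consider $p=-u_\infty+\beta_{u_m,u_\infty}$ on $(-\infty,1/2]$. It lies in $C$. Its only possible impact has active set $J_0$ and is steerable. Step 2 gives $u_m\rightsquigarrow u_\infty$. Therefore $u_k\rightsquigarrow u_\infty$ for every $k$.

*Step 5: conclusion.* We argue as in the ordering principle of Brezis and Browder [4]. Fix $u^+$, and let $U$ be the set of $u\ne0$ such that $u^+\in\mathcal R_J(u)$ and $(u,u^+)$ is not steerable. By Step 3 and (8), each $u\in U$ has a *successor*, meaning some $u'\in U$ with $u\rightsquigarrow u'$ and $c\cdot u'>c\cdot u$.

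Suppose $u_0\in U$. Choose a successor $u_{k+1}$ of $u_k$ that maximises $c\cdot u_{k+1}$ up to $2^{-k}$. The supremum is finite by (7). The limit $u_\infty$ satisfies $u^+\in\mathcal R_J(u_\infty)$, since the graph is closed.

If $u_\infty=0$, then $u^+=0$, and Step 4 contradicts $u_m\in U$. Otherwise $u_\infty\in U$, by Step 4 and (8). A successor $u'$ of $u_\infty$ is then a successor of every $u_k$. Hence
$$c\cdot u'\le c\cdot u_{k+1}+2^{-k}\longrightarrow c\cdot u_\infty<c\cdot u',$$
a contradiction. So $U$ is empty. ∎

*Proof of Theorem 5.* Propositions 8 and 9 give $1\Rightarrow2$. Lemma 7(a) and the last part of Proposition 11 give $2\Rightarrow3$. Lemma 6(d) gives $3\Rightarrow1$. ∎

## 4 The vanishing noise limit – Proof of Theorems 1 and 2

Existence is proved in Proposition 11. To keep track of the final velocity, set
$$\Theta(q)=\big(q,\ \min\{1,\operatorname{dist}(q(T),\partial K)\}\,v^-(T)\big)\in C([0,T];K)\times\mathbb R^d .$$
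In Lemma 6(c), $\Theta(q_k)\to\Theta(q)$. Indeed, either the final state of $q$ is in $\mathcal O$, or the weight tends to $0$ and the velocities are bounded.

We prove the LDP for $\Theta(Q^\varepsilon)$. The rate is $\mathcal E_{\mathcal R}(q)$ at $\Theta(q)$, and $+\infty$ at points not of this form.

*Compact sublevel sets.* Consider $\mathcal R$-motions $q_k$ of bounded energy. Along a subsequence, their initial states converge in $\mathcal O$, their disturbances converge weakly in $L^2$ to some $\omega$, and their drivers converge uniformly. By Lemma 6(c), $\Theta(q_k)\to\Theta(q)$ along a further subsequence. Dominated convergence shows that $q$ has force $f(q,v)+\omega$.

By Theorem 5, each $q_k$ and its driver are within $1/k$ of a simple motion and its driver. So $q$ is an $\mathcal R$-motion by Lemma 6(d). Lower semicontinuity of $\psi$ and of the norm concludes.

*Upper bound.* By Schilder's theorem and independence, $(Z_0^\varepsilon,\sqrt\varepsilon B)$ satisfies the LDP with rate $\psi(z)+\frac12\int|\dot\zeta|^2$ at $(z,\zeta)$; see [7].

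Let $A$ be closed. Consider the pairs $(z,\zeta)$ for which some simple motion $q$ with $\Theta(q)\in A$ starts from $z$ and is driven by $\int f(q,v)+\zeta$. Let $\hat A$ be the closure of this set of pairs in $\mathcal O\times C([0,T];\mathbb R^d)$. Then
$$\mathbb P(\Theta(Q^\varepsilon)\in A)\le\mathbb P\big((Z^\varepsilon_0,\sqrt\varepsilon B)\in\hat A\big).$$
If $(z,\zeta)\in\hat A$ has finite rate, Lemma 6(c), (d) provide an $\mathcal R$-motion $q$ from $z$ with force $f(q,v)+\dot\zeta$ and $\Theta(q)\in A$. So the infimum of the rate over $\hat A$ is at least $\inf\{\mathcal E_{\mathcal R}(q):\Theta(q)\in A\}$. This is the upper bound.

*Lower bound.* Let $q$ be an $\mathcal R$-motion from $z\in\mathcal O$ with force $f(q,v)+\omega$. Let $A$ be a neighbourhood of $\Theta(q)$ and let $\delta>0$.

By Theorem 5, Lemma 7(a) and Lemma 6(c), there are $F'\in L^2$ and $\eta>0$ with the following property. Every motion $p$ whose initial state and driver are $\eta$-close to $z$ and $\int F'$ satisfies
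$$\Theta(p)\in A,\qquad\|F'-f(p,\dot p)-\omega\|_{L^2}\le\delta. \tag{10}$$

Put $\xi_t=F'(t)-f(Q^\varepsilon_t,V^\varepsilon_t)$, whose $L^2$ norm has a deterministic bound. By Girsanov's theorem, $\tilde B=B-\varepsilon^{-1/2}\int\xi$ is a Brownian motion under a measure $\tilde{\mathbb P}$ with
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big(-\varepsilon^{-1/2}\int_0^T\xi\cdot d\tilde B-\frac1{2\varepsilon}\int_0^T|\xi|^2\Big).$$
The driver of $Q^\varepsilon$ is $\int F'+\sqrt\varepsilon\tilde B$. Consider the event
$$G=\Big\{|Z_0^\varepsilon-z|<\eta,\quad\sqrt\varepsilon\|\tilde B\|_\infty<\eta,\quad\Big|\int_0^T\xi\cdot d\tilde B\Big|\le\varepsilon^{-1/4}\Big\}.$$
Conditioning on time $0$ gives $\tilde{\mathbb P}(G)\ge\frac12\mathbb P(|Z_0^\varepsilon-z|<\eta)$ for small $\varepsilon$. On $G$, (10) applies. Therefore
$$\liminf_{\varepsilon\to0}\varepsilon\log\mathbb P(\Theta(Q^\varepsilon)\in A)\ge-\psi(z)-\tfrac12(\|\omega\|_{L^2}+\delta)^2 .$$
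Let $\delta\to0$ and optimise in $\omega$. Projecting on the first component proves Theorem 1.

The functional $\Phi$ is bounded and continuous. By Varadhan's lemma [7], weighting by $e^{-\Phi/\varepsilon}$ adds $\Phi$ to the rate. This gives the first statement of Theorem 2. Next, contract onto the final position and the weighted final velocity. On $\mathcal O$ this pair is a homeomorphic image of the state, and the contracted rate is $\mathcal V_{\mathcal R}(\cdot,T)$. This rate is lower semicontinuous, which gives the local limit. ∎

## 5 Comparison with the Mortensen estimator of a given impact law

### 5.1 Proof of Theorem 3

We first note that $\mathcal L$-motions exist for piecewise constant forces. From an outgoing state $(x,u)$ and a constant force $F$, set $J_0=\{i\in J(x):n_i\cdot u=0\}$. The parabola $x+tu+\frac{t^2}2\Pi_{C_{J_0}}F$ is a motion without impact for a short time. A maximal $\mathcal L$-motion has a final state by Lemma 6(b). Applying $\mathcal L$ to that state and adding a parabola would extend it. So it is global.

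Let $q$ be an $\mathcal R$-motion of finite energy, with force $F$ and final state $z\in\mathcal O$. By Theorem 5 and Lemma 7(a), it can be steered by piecewise constant forces $F_k\to F$. The corresponding $\mathcal L$-motions $q_k$ converge to $q$, and their final states converge to $z$.

On a fixed final interval where $q$ stays off the walls, add to $q_k$ a cubic polynomial that vanishes to first order at the left end and makes the final state equal to $z$. These polynomials tend to $0$, so the energies converge. Thus $\mathcal V_{\mathcal L}\le\mathcal V_{\mathcal R}$. The opposite inequality is immediate if $\mathcal L\subset\mathcal R$.

Conversely, let $u'\in\mathcal L_J(u)\setminus\mathcal R_J(u)$ with $J=J(x)$. Take $T$ small and $x_*\in\operatorname{int}K$. Take a smooth $\theta$ with values in $[0,1]$, equal to $0$ near $T/2$ and to $1$ near $0$ and $T$. Then
$$\bar q(t)=(1-\theta(t))\big(x+\beta_{u,u'}(t-T/2)\big)+\theta(t)x_*$$
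is an $\mathcal L$-motion with bounded force, but not an $\mathcal R$-motion. Choose $f=0$, let $\psi$ vanish at $(x_*,0)$ and be infinite elsewhere, and set
$$h(x)=\frac{\lambda x}{\sqrt{1+|x|^2}},\qquad\dot y=h(\bar q). \tag{11}$$
Then $\mathcal V_{\mathcal L}((x_*,0),T)$ is bounded uniformly in $\lambda$. If $\mathcal V_{\mathcal R}((x_*,0),T)$ stayed bounded along a sequence $\lambda\to\infty$, a compact sublevel set of $\mathcal E_{\mathcal R}$ would contain $\bar q$. This is impossible. ∎

### 5.2 Computing $\mathcal R$, and Moreau's law

A *cascade* from $u$ is a sequence $u_0=u$, $u_{j+1}=N_{i_j}u_j$, with $i_j\in J$ and $n_{i_j}\cdot u_j<0$, which stops only when $u_j\in C_J$. Its norms do not increase and $|u_{j+1}-u_j|\le c\cdot(u_{j+1}-u_j)$, so it converges.

**Proposition 10.** *Let $J$ be an active set and $u\in-C_J$.*

(a) *The set $\mathcal R_J(u)$ is non-empty, and $\mathcal R$ is an impact law.*

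(b) *If every cascade from $u$ has its limit in $C_J$, then every element of $\mathcal R_J(u)$ is such a limit.*

(c) *If $J=\{1,2\}$ and $e_1,e_2>0$, then $\mathcal R_J(u)=\{\lim_k(N_2N_1)^ku,\ \lim_k(N_1N_2)^ku\}$.*

(d) *If $e_i=0$ and $n_i\cdot n_j\le0$ for all distinct $i,j\in J$, then $\mathcal R_J(u)=\{\Pi_{C_J}u\}$.*

*Proof.* (a) Proposition 11 gives simple motions in $C_J$ from $(-u,u)$ with drivers tending to $0$. By Lemma 6, a subsequence converges to a force-free motion, which is straight before and after time $0$. This gives non-emptiness. The other properties of an impact law hold because the limit is a motion.

(b) Let $q_k\to\beta_{u,u^+}$ be as in the definition. Suppose that the right velocities $v_k^+$ at some times converge to $u_j\notin C_J$. By Lemma 6(a), they stay close to $u_j$ until the next contact with a wall satisfying $n_i\cdot u_j<0$. Such a contact must occur, since the final velocities tend to $u^+\in C_J$. It is a simple impact, so along a subsequence the new velocities converge to some $N_{i_j}u_j$.

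This builds a cascade. Its limit $u_\infty$ is in $C_J$, and Lemma 6(a) gives $|u^+-u_\infty|\le|u_j-u_\infty|$ for all $j$. So $u^+=u_\infty$.

(c) Cascades alternate between the two walls, so their limits lie in $C_J$ and (b) gives one inclusion. For the other, suppose $n_1\cdot u<0$. Aim a force-free motion with velocity $u$ at a point of wall 1 off the edge. Each bounce leaves its wall transversally, so the impacts are simple and follow the cascade that starts with $N_1$. If they accumulate in finite time, the motion continues along the edge without impact. Rescaling shows that the limit of the cascade belongs to $\mathcal R_J(u)$. Wall 2 is symmetric. If $n_i\cdot u=0$ for some $i$, the two limits coincide.

(d) Along a subsequence, the set $J'$ of walls touched by $q_k$ during $(-1,1/2]$ is fixed. Then $u^+-u\in\Gamma_{J'}$. At the last such contact with $i\in J'$ we have $n_i\cdot v_k^+=0$. Afterwards the other walls can only decrease $n_i\cdot v_k$. So $n_i\cdot u^+\le0$, and hence $n_i\cdot u^+=0$. These are the optimality conditions for $u^+=\Pi_{C_J}u$. ∎

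*Proof of Corollary 4.* Part 1 follows from Proposition 10(d) and Theorem 3.

For part 2, let $J=\{1,2\}$ and work in the plane spanned by $n_1,n_2$. On a neighbourhood of $-(n_1+n_2)$, Moreau's law is $u\mapsto-eu$. An infinite cascade tends to $0$ in this plane. So if $\mathcal M\subset\mathcal R$, each $u$ in the neighbourhood satisfies $Ru=-eu$ for some finite alternating product $R$ of the matrices $R_i=\mathrm{Id}-(1+e)n_in_i^\top$.

There are countably many such products, so one of them equals $-e\,\mathrm{Id}$. If it has $k$ factors, determinants give $(-e)^k=e^2$, so $k=2$. Say $R_2R_1=-e\,\mathrm{Id}$. A vector orthogonal to $n_1$ is then an eigenvector of $R_2$ for $-e$, so it is parallel to $n_2$. This forces $n_1\cdot n_2=0$, a contradiction.

For part 3, let $f=0$, $T=2$ and $u=(3,-1,-2)$, and fix the initial state $(-u,u)$. Without disturbance, the three beads meet at time $1$. Moreau's law gives the velocity $(-3,1,2)$. Each Newton map exchanges two velocities, so Proposition 10(a), (b) give $\mathcal R_J(u)=\{(-2,-1,3)\}$. Call the two trajectories $q^{\mathcal M}$ and $q^{\mathcal R}$, and use the data (11) with $\bar q=q^{\mathcal M}$.

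Since $h$ is injective, Lemma 6(c) shows that $\mathcal V_{\mathcal M}(\cdot,2)$ vanishes only at the final state of $q^{\mathcal M}$. So the Mortensen estimate of the position is $(-3,1,2)$.

The minimisers of $\mathcal E_{\mathcal R}+\Phi$ satisfy $\mathcal E_{\mathcal R}\le\Phi(q^{\mathcal R})=O(\lambda^2)$. The only zero of $\mathcal E_{\mathcal R}$ is $q^{\mathcal R}$, so they approach it as $\lambda\to0$. For a small fixed $\lambda>0$, the filter therefore concentrates near the position $(-2,-1,3)$. ∎

## 6 Appendix: existence of solutions

The following proof uses only Lemma 6(a)–(c).

**Proposition 11.** *A motion exists for every outgoing initial state and every continuous driver. The stochastic problem has a solution for every initial law carried by outgoing states. Consequently, from each outgoing state, simple motions exist for a uniformly dense set of drivers vanishing at the initial time.*

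*Proof. A time-stepping scheme.* We use a scheme of Moreau's type [14]. Between the times $2^{-k}\mathbb N$, let $dv=dw$. At those times, put $J=\{i:g_i(q)\le0\}$. Apply $N_i$ to the velocity if $J=\{i\}$, and $\Pi_{C_J}$ if $|J|\ge2$.

The scheme satisfies (1), and $d\Lambda_i$ is carried by $\{g_i\le0\}$. The proofs of Lemma 6(a), (b) use nothing else. Moreover,
$$g_i(q)\ge-2^{-k}\sup|v|-T\sup_{|t-s|\le2^{-k}}|w(t)-w(s)| .$$
So the proof of Lemma 6(c) also applies, with "first contact" read as "first impulse". Every limit of the scheme is a motion.

*A stochastic limit.* First let $f=0$ and $w=\sqrt\varepsilon B$, and let $Q^k$ be the scheme. Let $s\in(0,T)$ be dyadic, let $J_0$ be a subset of an active set, and let $P$ be the orthogonal projection on $L_{J_0}^\perp$. Restart the scheme from its state at time $s$, using only the walls of $J_0$, and call its projection $X^{k,s,J_0}$. This process depends only on $Q^k|_{[0,s]}$ and on $P(B_{s+\cdot}-B_s)$.

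By the velocity bound, this countable family is tight jointly with $(Z_0,B,Q^k)$. Pass to a subsequence, and use Skorokhod's representation to get almost sure convergence. The limit $Q$ is a motion driven by $\sqrt\varepsilon B$. Each limit $X=X^{s,J_0}$ is Lipschitz, and $\dot X-\sqrt\varepsilon PB$ has bounded variation.

Independence passes to limits in law. So $B$ is a Brownian motion in the filtration of $(Z_0,B,Q)$, and $(\mathrm{Id}-P)(B_{s+\cdot}-B_s)$ is independent of $(Q|_{[0,s]},X)$.

*Level sets of $X$.* If $J_0\ne\emptyset$, each level set $S$ of $X$ is almost surely Lebesgue-null. Indeed, $\dot X=0$ almost everywhere on $S$. There $PB$ agrees with a function of bounded variation, so it is approximately differentiable almost everywhere on $S$.

But for one-dimensional Brownian motion and fixed $t$ and $M$, the set $\{r\in[t,t+\delta]:|B_r-B_t|\le M\delta\}$ has expected measure $O(\delta^{3/2})$. So approximate differentiability at $t$ has probability zero, and Fubini's theorem concludes.

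*All impacts are simple.* Suppose that $Q$ has an impact at a time $\tau$ with active set $J$, where $|J|\ge2$. Let $J_0=\{i\in J:n_i\cdot V_\tau^-=0\}$. Then $L_J$ is a proper subspace of $L_{J_0}$, since $V^-_\tau\in L_{J_0}\setminus L_J$.

For dyadic $s<\tau$ close to $\tau$, no wall outside $J_0$ is touched during $[s,\tau)$. Hence, on $[s,\tau]$,
$$PQ_t=X_t,\qquad(\mathrm{Id}-P)Q_t=(\mathrm{Id}-P)\Big(Q_s+(t-s)V_s^-+\sqrt\varepsilon\int_s^t(B_r-B_s)\,dr\Big).$$

Split $(\mathrm{Id}-P)(B_t-B_s)$ on $[s,T]$ into $(t-s)\xi$ and an independent bridge. The last expression becomes $H_t+\frac{\sqrt\varepsilon}2(t-s)^2\xi$. Here $H$ is a $C^1$ process on $[s,T]$, and $\xi$ is a non-degenerate Gaussian vector of $L_{J_0}$, independent of $(X,H)$.

Fix $x_J$ with active set $J$. Since $Q_\tau\in x_J+L_J$, the vector $\xi$ lies in the image of
$$\big((\mathrm{Id}-P)x_J+L_J\big)\times\{t\in(s,T]:X_t=Px_J\}$$
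under the locally Lipschitz map $(a,t)\mapsto2(a-H_t)/(\sqrt\varepsilon(t-s)^2)$.

This image is Lebesgue-null in $L_{J_0}$. If $J_0=\emptyset$, this is because $\dim L_J\le d-2$. Otherwise it is because $\dim L_J<\dim L_{J_0}$ and the set of times is null. The event therefore has probability zero. There are countably many choices of $(s,J,J_0)$, so $Q$ is almost surely simple.

Girsanov's theorem adds the bounded force $f$. The last assertion follows from the case $f=0$, because Wiener measure has full support. ∎
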